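# The Sharp Order of the Loss from Slicing an Optimal Three-Component Mixture Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sliced mixture design can be built by minimizing the energy distance of the full design and then partitioning it. This paper determines how good the slices can be, for three mixture components, a convex experimental region, a fixed number $K$ of equal slices, and run size tending to infinity. Let $\Delta(K)$ be the distance from $K$ to the nearest integer of the form $a^2+ab+b^2$. For every asymptotically optimal sequence of full designs, the average relative loss of the slices in the best partition is of exact order
$$\Delta(K)^{1/2}K^{-5/4},$$
with absolute constants. Joint minimization of the hybrid energy distance, with a fixed weight in $(0,1)$, gives average slice loss $O(K^{-3/2})$. Hence, for all large $K$ with $\Delta(K)>0$, no partitioning algorithm can match joint minimization. The proofs take as input the universal optimality of the triangular lattice, established in a 2026 preprint.

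## 1 Introduction

In a mixture experiment with process variables, each level combination of the process variables receives one slice of the design. Both the slices and their union should fill the mixture region (Qian and Wu, 2009). Xiong, Qin, Huang and Ning (2025) measure this by the energy distance, whose minimizers are the support points of Mak and Joseph (2018). Their method ParM partitions an optimal full design, in the manner of Joseph and Vakayil (2022). Their method MHED minimizes a hybrid criterion over all slices at once. They prove convergence in distribution for both. In their experiments ParM is the weaker method, which they ascribe mainly to the difficulty of finding a good partition. This raises the question of how much the best partition could achieve.

For a single planar design the optimal energy distance has order $n^{-3/2}$ (Colasanto et al., 2026). Finer information comes from the universal optimality of the triangular lattice, conjectured by Cohn and Kumar (2007) and proved by OpenAI (2026). Faulhuber and Petersen (2026) study its uniqueness, and Muratov and Simon (2026) announce quantitative rigidity for the Coulomb energy. These results concern one configuration and do not estimate the energy of its subsets.

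Slicing a lattice into cosets of a sublattice is a known construction (He, 2019). The numbers $a^2+ab+b^2$ also govern hard-core packings on the triangular lattice (Mazel, Stuhl and Suhov, 2018). The energy lost when a Coulomb crystal does not fit a host lattice has been computed numerically (Baeriswyl and Fratini, 2005). We know of no earlier matching bounds for the loss of a slice.

For three components and $K$ equal slices, with $K$ fixed and $n\to\infty$, this paper derives three results from universal optimality:

1. Every slice of an asymptotically optimal design has relative loss at least $c\,\Delta(K)^{1/2}K^{-5/4}$.
2. Every asymptotically optimal design has a partition whose average loss is at most $C\Delta(K)^{1/2}K^{-5/4}$.
3. For a fixed weight in $(0,1)$ and $\Delta(K)>0$, the excess of the hybrid criterion under partitioning is larger than under joint minimization by a factor of order at least $\Delta(K)^{1/2}K^{1/4}$.

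Section 2 gives the definitions and the cited input. Section 3 states the results, Section 4 gives examples, and Section 5 lists open questions. The proofs are in the supplementary material.

## 2 Preliminary

### 2.1 Sliced designs and energy distance

Let $\mathcal X$ be a compact convex subset of the three-component simplex with area $|\mathcal X|>0$. We identify its plane isometrically with $\mathbb R^2=\mathbb C$ and let $F$ be the uniform distribution on $\mathcal X$. Write $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. For a compactly supported signed measure of total mass zero, put
$$\|\mu\|^2=-\iint|x-y|\,d\mu(x)\,d\mu(y)=\frac1{4\pi^2}\int|\hat\mu(\xi)|^2|\xi|^{-3}d\xi .$$
The energy distance is $E(F,G)=\|F-G\|^2$, and $F_{\mathcal P}$ denotes the empirical distribution of a design $\mathcal P$.

**Definition 1.** A sliced design is an $n$-point design $\mathcal P_n\subset\mathcal X$ partitioned into slices $\mathcal P_{n,1},\dots,\mathcal P_{n,K}$ of $n/K$ points each. Its hybrid criterion with weight $\lambda\in(0,1)$ is
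$$E^\lambda=\lambda E(F,F_{\mathcal P_n})+\frac{1-\lambda}{K}\sum_{k=1}^K E(F,F_{\mathcal P_{n,k}}).$$

We will use the decomposition in Theorem 1 of Xiong et al. (2025):
$$\frac1K\sum_k E(F,F_{\mathcal P_{n,k}})=E(F,F_{\mathcal P_n})+\frac1K\sum_k E(F_{\mathcal P_n},F_{\mathcal P_{n,k}}).\tag{1}$$

In all limits $K$ is fixed, and $n\to\infty$ through any sequence of multiples of $K$. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate other dependence.

### 2.2 The triangular lattice and Loeschian numbers

Let $\omega=e^{2\pi i/3}$ and $\Lambda=\mathbb Z[\omega]$. This triangular lattice has density $\rho=2/\sqrt3$, and its dual $\Lambda^*$ is a rotation of $\rho\Lambda$.

**Definition 2.** The integers $|\alpha|^2$ with $\alpha\in\Lambda$, that is, the integers $a^2+ab+b^2$, are called *Loeschian*. The distance from $K$ to the nearest one is $\Delta(K)$.

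The first positive Loeschian numbers are $1,3,4,7,9,12,13$. Choosing $a$ and then $b$ greedily in $a^2+3b^2$, as in Bambah and Chowla (1947), gives
$$\Delta(K)\le CK^{1/4}.\tag{2}$$

Write $g_t(x)=e^{-t|x|^2}$.

**Lemma 1** (OpenAI, 2026). *For every $t>0$ there is a real radial Schwartz function $f_t$ on $\mathbb R^2$ such that $f_t\le g_t$ and $\hat f_t\ge0$ everywhere, $f_t=g_t$ on $\Lambda\setminus\{0\}$, and $\hat f_t=0$ on $\Lambda^*\setminus\{0\}$.*

The source is a preprint with a computer-assisted proof, and its repository reports a Lean formalization of this statement. All results in Section 3 depend on it.

## 3 Loss of sliced designs with three mixture components

### 3.1 The benchmark for one design

Put
$$W_0=\rho^2\sum_{\xi\in\Lambda^*\setminus\{0\}}|\xi|^{-3},\qquad e_n=\frac{W_0}{4\pi^2}\Big(\frac{|\mathcal X|}{\rho}\Big)^{1/2}n^{-3/2}\approx0.2253\,|\mathcal X|^{1/2}n^{-3/2}.$$

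**Proposition 1.** *The minimum of $E(F,F_{\mathcal P})$ over $n$-point designs is $(1+o(1))e_n$.*

This consequence of Lemma 1 serves only to fix the normalization. The constant is the planar counterpart of the one predicted for the sphere by Brauchart, Hardin and Saff (2012).

**Definition 3.** The *loss* of an $m$-point design is $\ell(\mathcal P)=E(F,F_{\mathcal P})/e_m-1$. A sequence of designs is *asymptotically optimal* if its loss tends to zero.

Exact support points are therefore asymptotically optimal.

### 3.2 Slices taken from an optimal full design

**Theorem 1.** *Let $K\ge2$ and let $\mathcal P_n$ be asymptotically optimal. For any subsets $\mathcal Q_n\subset\mathcal P_n$ of size $n/K$,*
$$\liminf_{n\to\infty}\ell(\mathcal Q_n)\ \ge\ c\,\Delta(K)^{1/2}K^{-5/4}.$$

This bound holds even if only one slice has to be good. The next theorem attains it on average over a whole partition.

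**Theorem 2.** *Let $K\ge2$ and let $\mathcal P_n$ be asymptotically optimal. There are partitions of $\mathcal P_n$ into $K$ equal slices with*
$$\limsup_{n\to\infty}\frac1K\sum_{k=1}^K\ell(\mathcal P_{n,k})\ \le\ C\,\Delta(K)^{1/2}K^{-5/4}.$$

**Remark 1.** When $\Delta(K)>0$, both proofs turn on the length
$$L=K^{1/4}\Delta(K)^{-1/2},\tag{3}$$
measured in units of the spacing of a slice. The loss has order $1/(KL)$.

The full design is locally a triangular lattice. Each triangle of a slice is then either exactly equilateral or costs at least $c/K$. If the loss were much smaller than $1/(KL)$, a typical circle of radius $L$ would meet only equilateral triangles. These would fix the number of enclosed points at a Loeschian density, and that density is wrong by too much. The matching construction corrects the density by slips along lines about $L$ apart.

### 3.3 Comparison with the hybrid criterion

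By Proposition 1, the ideal value of $E^\lambda$ is $\lambda e_n+(1-\lambda)e_{n/K}$. Define the normalized excess of a sliced design by
$$\mathcal E_n=\frac{E^\lambda-\lambda e_n-(1-\lambda)e_{n/K}}{e_n}=\lambda\,\ell(\mathcal P_n)+(1-\lambda)K^{3/2}\cdot\frac1K\sum_k\ell(\mathcal P_{n,k}).\tag{4}$$

**Theorem 3.** *Let $K\ge2$ and $\lambda\in(0,1)$.*

*(i) If the full designs are asymptotically optimal, then for every choice of partitions,*
$$\liminf\mathcal E_n\ge c(1-\lambda)\Delta(K)^{1/2}K^{1/4}.$$

*(ii) Global minimizers of $E^\lambda$ satisfy*
$$\limsup\mathcal E_n\le C\lambda,\qquad \limsup\frac1K\sum_k\ell(\mathcal P_{n,k})\le\frac{C\lambda}{1-\lambda}K^{-3/2}.$$

*(iii) For these minimizers, $\mathcal E_n\to0$ if $K$ is Loeschian, and $\liminf\mathcal E_n>0$ otherwise.*

Thus, for fixed $\lambda$ and every sufficiently large non-Loeschian $K$, the best sliced design has a full design that is not asymptotically optimal.

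## 4 Examples

**Example 1.** The experiments of Xiong et al. (2025) use three components with $K=3$, $4$ and $7$. These are the three smallest Loeschian numbers above one. In these cases an exact partitioning algorithm would have no asymptotic loss, which is consistent with their explanation of the weakness of ParM. For $K=2,5,6,8$, every slice of an optimal design has asymptotic loss bounded away from zero.

**Example 2.** For $K=m^2$ the asymptotic loss is zero. If $3\nmid m$, then $m^2+1\equiv2\pmod 3$ is not Loeschian. One extra slice then raises the loss to exact order $K^{-5/4}$.

**Example 3.** By (2), the loss lies between $cK^{-5/4}$ and $CK^{-9/8}$ for every non-Loeschian $K$. A uniform bound $O(K^{-9/8-\delta})$ holds if and only if $\Delta(K)=O(K^{1/4-2\delta})$. Improving this exponent is therefore equivalent to improving the Bambah–Chowla exponent for gaps between Loeschian numbers.

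## 5 Summary and future research directions

For three components and equal slices, the asymptotic loss from partitioning an optimal design has been determined up to absolute constants, given Lemma 1. For large non-Loeschian $K$, joint minimization has an advantage that no partitioning algorithm can remove.

The constants have not been computed, and the results do not say how large $n$ must be. Theorem 3(ii) concerns global minimizers, which an iterative algorithm need not find. The exact order of the minimal hybrid excess is not determined here. Unequal slices and more than three components are further directions.

## Supplementary material: proofs of technical results

Several tools below are borrowed:

- Passing to a stationary local limit follows Sandier and Serfaty (2012).
- Writing a long-range energy as a mixture of Gaussians follows Petrache and Serfaty (2020).
- Summation over neutral cells is standard for jellium (Lauritsen, 2021).
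- Lemma S3 combines Thue's area argument for disc packing with the method of local charts of Theil (2006).
- Stratified sampling and Fourier estimates for discs are classical in discrepancy theory (Beck and Chen, 1987).

### S.1 Stationary limits

Write $\delta_S=\sum_{x\in S}\delta_x$, and let $B(y,r)$ be the closed disc. For an $n$-point design put $s=(n/(\rho|\mathcal X|))^{1/2}$ and $\mu=\delta_{s\mathcal P}-\rho\mathbf 1_{s\mathcal X}$. Scaling gives
$$1+\ell(\mathcal P)=\frac{4\pi^2\rho}{nW_0}\|\mu\|^2.\tag{S1}$$

Let $Y$ be a stationary point process of intensity $\rho$ with locally finite second moments. Multiple points are allowed. Its spectral measure $S_Y$ is defined by $\operatorname{Var}\sum_{y\in Y}f(y)=\int|\hat f|^2dS_Y$. Put
$$\beta(Y)=W_0^{-1}\int|\xi|^{-3}dS_Y-1 .$$
For other intensities, $\beta$ is computed after dilating to intensity $\rho$.

A periodic set is made stationary by a uniform shift. At intensity $\rho$ its spectral measure is $\rho^2\sum_{\eta\ne0}|c_Y(\eta)|^2\delta_\eta$. Here $\eta$ runs over the dual of a period lattice, and $c_Y(\eta)$ is the mean of $e^{-2\pi i\eta\cdot y}$ over the points in one period. In particular $\beta(\Lambda)=0$.

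Let $\langle\cdot\rangle$ denote the Palm mean, that is, the mean over a typical point $y\in Y$. We use the mass transport principle: under a translation-invariant rule for sending mass between points, the Palm means of the mass sent and the mass received are equal. Put
$$D(f)=\Big\langle\sum_{y'\ne y}f(y'-y)\Big\rangle-\sum_{a\in\Lambda\setminus\{0\}}f(a),$$
where the first sum runs over the other points, with multiplicity. For Schwartz $f$ we have $D(f)=\rho^{-1}\int\hat f\,d(S_Y-S_\Lambda)$.

Lemma 1 gives $D(g_t)\ge D(f_t)=\rho^{-1}\int\hat f_t\,dS_Y\ge0$. Also $\int_0^\infty\hat g_t(\xi)t^{-3/2}dt$ is a constant multiple of $|\xi|^{-3}$. Hence
$$D(g_t)\ge0,\qquad\beta(Y)=c\int_0^\infty D(g_t)\,t^{-3/2}dt\ge0.\tag{S2}$$

**Lemma S1.** *Let $\mathcal Q_n\subset\mathcal P_n$ have $n/K$ points, and suppose that $\ell(\mathcal P_n)$ and $\ell(\mathcal Q_n)$ have finite limits. Let $z$ be uniform on $s\mathcal X$. Along a subsequence, $(s\mathcal P_n-z,\ s\mathcal Q_n-z)$ converges in law, in the vague topology, to a stationary pair $X\supset Y$ with intensities $\rho$ and $\rho/K$. Moreover $\beta(X)\le\lim\ell(\mathcal P_n)$ and $\beta(Y)\le\lim\ell(\mathcal Q_n)$.*

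**Proof of Lemma S1.** Since $|\hat g_t|^2\le C_t|\xi|^{-3}$, (S1) gives $\int|g_t*\mu|^2=O_t(n)$. So the number of points of $s\mathcal P_n-z$ in a unit square has second moment bounded uniformly in $n$ and in the square. This gives tightness and uniform integrability.

A boundary strip of $s\mathcal X$ of fixed width has area $O(\sqrt n)$. By Cauchy–Schwarz it contains $O(n^{3/4})$ points. Every limit $X$ is therefore stationary with intensity $\rho$.

The moment bound also shows that $g_t*\mu(z)$ converges in law to $\sum_{x\in X}g_t(x)-\rho\int g_t$. By Fatou's lemma,
$$\int|\hat g_t|^2dS_X\le\liminf\frac\rho n\int|\hat g_t|^2|\hat\mu|^2 .$$
Integrate against $t^{-1/2}dt$, which turns $|\hat g_t|^2$ into a multiple of $|\xi|^{-3}$. Fatou's lemma and (S1) give the bound for $X$. The same argument applies to $Y$, and inclusion passes to the limit. ∎

### S.2 Designs built from lattices

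We use two elementary facts.

**(a) Stratification.** A positive measure of integer mass $m$ in a square of side $r$ is a sum of $m$ probability measures whose supports have total diameter at most $Cr\sqrt m$.

To see this, order the mass along the Hilbert curve and cut it into unit masses. The curve is Hölder of order $1/2$, so Cauchy–Schwarz gives the bound. If one point is drawn independently from each piece, the error measure satisfies $\mathbb E\|\cdot\|^2\le Cr\sqrt m$. In the same way, $Km$ points in the square can be grouped into $K$-tuples of total diameter at most $Cr\sqrt m$.

**(b) Summation.** Let $\sigma$ be a compactly supported signed measure with zero mass and zero first moment. Let $G$ be a lattice of covolume $|G|$. Let $I$ run through finite subsets of $G$ such that $|I\cap(I+p)|/|I|\to1$ for each $p\in G$. Then
$$\frac1{|I|}\Big\|\sum_{p\in I}\sigma(\cdot-p)\Big\|^2\longrightarrow\frac1{4\pi^2|G|}\sum_{\eta\in G^*\setminus\{0\}}|\hat\sigma(\eta)|^2|\eta|^{-3}.\tag{S3}$$

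Indeed, the inner product of $\sigma$ with its translate by $x$ is $O(|x|^{-3})$, by Taylor expansion to fourth order. Its Fourier transform $|\hat\sigma|^2|\xi|^{-3}/(4\pi^2)$ is continuous, vanishes at $0$, and is $O(|\xi|^{-3})$. Dominated convergence and Poisson summation give (S3).

**Lemma S2.** *Let $G$ be a triangular lattice of density $\rho/K$, and let $X=\bigcup_{k=1}^K(x_k+G)$. There are sliced designs with $\ell(\mathcal P_{n,k})\to0$ for every $k$ and $\ell(\mathcal P_n)\to\beta(X)$.*

**Proof of Lemma S2.** Let $\mathcal V$ be the Voronoi cell of $G$, and put $\sigma_k=\delta_{x_k}-(\rho/K)\mathbf 1_{x_k+\mathcal V}$. Let $I$ consist of those $p\in G$ for which $p+x_k+\mathcal V\subset s\mathcal X$ for all $k$.

Place the points $x_k+I$ in the $k$-th dilated slice. The part of $(\rho/K)\mathbf 1_{s\mathcal X}$ not covered by their cells has integer mass $n/K-|I|=O(\sqrt n)$. By (a), it can be replaced by that many points with squared error $o(n)$.

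Now apply (S3) to each $\sigma_k$ and to $\sum_k\sigma_k$, noting that $\hat{\mathbf 1}_{\mathcal V}$ vanishes on $G^*\setminus\{0\}$. The triangle inequality and (S1) finish the proof. ∎

**Proof of Proposition 1.** Take $K=1$. Lemma S2 gives the upper bound. Lemma S1 and (S2) give the lower bound. ∎

### S.3 Stability of the triangular lattice

Fix a small absolute constant $\theta\le0.01$, to be chosen below. Call $y\in Y$ *regular* if $B(y,3/2)$ contains exactly six other points, each within $\theta$ of a different vertex of some regular hexagon of side one centred at $y$. These six points are its *neighbours*. For regular $y$, summing over the neighbours, put
$$m(y)=\sum_{y'}(|y'-y|^2-1),\qquad q(y)=\sum_{y'}(|y'-y|^2-1)^2.$$
For irregular $y$ put $m(y)=0$ and $q(y)=1$.

**Charts.** Suppose that $y\in Y$, $R\ge10$, and all points in $B(y,4R)$ are regular. Each point near $B(y,3R)$ is surrounded by exactly six triangles of mutual neighbours. The triangles do not overlap, since crossing edges, or a point inside a triangle, would give two points closer than $1-\theta$. Hence they triangulate a region containing $B(y,3R)$.

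Fix a neighbour $y'$ of $y$. The disc is simply connected and all vertices have degree six. So there is an orientation-preserving local homeomorphism $\Xi$ on $B(y,3R)$ that maps the triangles affinely to unit triangles of $\Lambda$, with $\Xi(y)=0$ and $\Xi(y')=1$. It is locally 2-bi-Lipschitz.

Lifting radii gives a map $\Psi:B(0,R)\to B(y,2R)$ with $\Xi\circ\Psi=\mathrm{id}$. We call it the *chart* of radius $R$ at $(y,y')$. Both maps have convex domains, so $\Psi$ is 2-bi-Lipschitz and its image contains $B(y,R/2)$. It maps lattice points bijectively to the points of $Y$ in its image. Charts of different radii at $(y,y')$ agree, and a chart is determined by the image of any one directed edge.

**Lemma S3.** *If $Y$ is stationary with intensity $\rho$ and $\beta=\beta(Y)<\infty$, then*
$$\langle q\rangle\le C\beta,\qquad\int_{|\xi|\le1/2}|\xi|^{-3}dS_Y\le C\beta.$$
*If $\beta=0$, then $Y$ is almost surely congruent to $\Lambda$.*

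**Proof of Lemma S3.** Put $Q=\langle q\rangle+|\langle m\rangle|$.

*Step 1: near pairs.* Let $N_t(y)$ be the sum of $e^{-t(|y'-y|^2-1)}$ over the other points $y'\in B(y,3/2)$. We show that, for all $t$ above an absolute constant,
$$\langle N_t\rangle-6\ge cQ.\tag{S4}$$

Let $\Omega(r)$ be the area common to two discs of radius $1/\sqrt3$ with centres at distance $r$. Thus $\Omega(r)=\int_r^{2/\sqrt3}(4/3-v^2)^{1/2}dv$ for $r\le2/\sqrt3$, and $\Omega$ vanishes beyond. Put
$$A(y)=\Big(\frac\pi3-\frac12\sum_{y'\ne y}\Omega(|y'-y|)\Big)_+$$
at simple points, and $A=0$ at multiple points. The Voronoi cell of $y$ has area at least $A(y)$, so
$$V:=\sqrt3/2-\langle A\rangle\ge0.$$
We have $\pi/3-3\Omega(1)=\sqrt3/2$ and $\Omega'(1)=-1/\sqrt3$. Hence at every point
$$\big|4\sqrt3\,(A-\sqrt3/2)-m\big|\le C_1q,\tag{S5}$$
where $C_1$ does not depend on $\theta$. Choose $\theta$ so that $1/(9\theta)\ge C_1+1$, and put
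$$\Phi=N_t-6+4\sqrt3\,t\,(A-\sqrt3/2).$$

At a regular point, the six numbers $u=|y'-y|^2-1$ satisfy $|u|\le3\theta$. Since $e^{-x}-1+x\ge\frac13\min(x^2,|x|)$, for large $t$ we get
$$\Phi\ge\sum_u(e^{-tu}-1+tu-C_1tu^2)\ge q .$$

To treat irregular points, first consider a set with mutual distances at least one. We claim that $\sum_{y'\ne y}\Omega(|y'-y|)\le6\Omega(1)$, with equality only if the other points in $B(y,3/2)$ form a regular unit hexagon.

If at most six points contribute to the sum, the inequality follows from the monotonicity of $\Omega$. Equality forces the hexagon, which leaves no room for another point in that disc. In general, by the cosine rule, two contributing points subtend more than $51.3^\circ$ at $y$. They subtend more than $52.5^\circ$ if one of them is within $1.1$ of $y$. So the only other case is seven points, all beyond $1.1$. Then the sum is at most $7\Omega(1.1)<0.14<6\Omega(1)$.

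Call a point *tight* if another point is at distance less than $1-\theta'$ from it. Call $y$ *crowded* if $B(y,3/2)$ contains a tight point. By the claim and compactness, there are absolute $\theta',c>0$ such that $A\ge\sqrt3/2+c$ at every irregular point that is not crowded. At all points we have $\Phi\ge N_t-6-6t$. Therefore, for large $t$,
$$\Phi\ge q-Ct\,\mathbf 1_{\rm crowded}+e^{t\theta'}\mathbf 1_{\rm tight}.$$
A disc of radius $3/2$ contains boundedly many points that are not tight. Mass transport thus gives $\langle\mathbf 1_{\rm crowded}\rangle\le C\langle\mathbf 1_{\rm tight}\rangle$. For large $t$ it follows that $\langle\Phi\rangle\ge\langle q\rangle$, that is,
$$\langle N_t\rangle-6\ge\langle q\rangle+4\sqrt3\,tV.$$
By (S5), $|\langle m\rangle|\le4\sqrt3\,V+C_1\langle q\rangle$. This proves (S4).

*Step 2: distant pairs.* For $f(x)=\tilde f(|x|^2)$ with $\tilde f\in C^2$, put
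$$[f]=\sup_{r\ge0}(1+r)^5\big(|\tilde f(r)|+|\tilde f'(r)|+|\tilde f''(r)|\big).$$
We show that
$$f\ge0\quad\Longrightarrow\quad D(f)\ge-C[f]\,Q.\tag{S6}$$

Fix $a\in\Lambda\setminus\{0\}$ and put $R=10|a|$. Let $\langle\cdot\rangle_a$ be the Palm mean restricted to those $y$ for which all points in $B(y,4R)$ are regular, and averaged over the six charts at $y$. Regular points are separated, so mass transport gives $\langle1\rangle_a\ge1-CR^2Q$. Put $H_a=|\Psi(a)-\Psi(0)|^2$. Since charts are injective and $f\ge0$,
$$\Big\langle\sum_{y'\ne y}f(y'-y)\Big\rangle\ge\sum_{a\neq0}\langle\tilde f(H_a)\rangle_a .$$

Join $0$ to $a$ by a strip of $O(R)$ distinct unit triangles in $B(0,R/2)$, with consecutive triangles sharing an edge. Direct each edge $b$ of the strip, and let $1+u_b$ be the squared length of $\Psi(b)$. The map $(y,y')\mapsto\Psi(b)$ is injective and commutes with translations, so it preserves the Palm mass of directed edges. Its image misses mass at most $CR^2Q$. Thus
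$$\langle u_b^2\rangle_a\le Q,\qquad|\langle u_b\rangle_a|\le CR^2Q.$$

Gluing the triangles one after another expresses $H_a$ as a fixed smooth function of $(u_b)$ on the cube $|u_b|\le3\theta$. Up to rotation, $\Psi(a)-\Psi(0)$ is a sum of $O(R)$ edge vectors. Their directions are sums of triangle angles, and each $u_b$ enters boundedly many angles. So the first and second partial derivatives of $H_a$ are $O(R^2)$. Taylor's formula gives
$$\big|\langle H_a-|a|^2\rangle_a\big|\le CR^5Q,\qquad\big\langle(H_a-|a|^2)^2\big\rangle_a\le CR^6Q.$$
Since $H_a\ge|a|^2/4$, expanding $\tilde f$ yields
$$\langle\tilde f(H_a)\rangle_a\ge f(a)-C[f]\,|a|^{-4}Q.$$
Summing over $a$ proves (S6).

*Step 3: the first estimate.* Take a smooth radial cutoff $0\le\chi\le1$ that equals $1$ for $|x|\le3/2$ and $0$ for $|x|\ge1.7$. By (S4) and (S6), for large $t$,
$$D(g_t)=D(\chi g_t)+D((1-\chi)g_t)\ge\big(ce^{-t}-Ct^2e^{-9t/4}\big)Q.$$
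So $D(g_t)\ge cQ$ on a fixed interval of values of $t$. Now (S2) gives $Q\le C\beta$.

*Step 4: the second estimate.* Put
$$p(x)=(1+|x|^2)^{-5}=\frac1{24}\int_0^\infty t^4e^{-t}g_t(x)\,dt.$$
By (S2), $D(p)\le C\beta$. For a fixed real radial Schwartz function $h$, apply (S6) to $h+C_hp\ge0$. This gives $D(h)\ge-C_h'\beta$.

The function $k(\xi)=\int_0^1\hat g_t(\xi)t^{-3/2}dt$ is at least $c|\xi|^{-3}$ for $|\xi|\le1$. By (S2), $\int k\,d(S_Y-S_\Lambda)\le C\beta$. Take a smooth radial cutoff $\chi_1\ge0$ equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. Then $(1-\chi_1)k=\hat h$ for a radial Schwartz function $h$, and $S_\Lambda$ has no mass in $B(0,1)$. Therefore
$$\int\chi_1k\,dS_Y\le C\beta-\rho D(h)\le C\beta.$$

Finally, if $\beta=0$, then almost surely all points are regular and all edges have length one. So $Y$ is empty or congruent to $\Lambda$. Since the intensity is $\rho$, the empty set has probability zero. ∎

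### S.4 The lower bound

**Proof of Theorem 1.** If $\Delta(K)=0$, the claim follows from Proposition 1. Otherwise, pass to a subsequence along which $\ell(\mathcal Q_n)$ tends to its lower limit, which we may assume finite. By Lemmas S1 and S3 and a dilation, it suffices to prove the following, with $L$ as in (3):

> If $Y$ is stationary with intensity $\rho$, and almost surely lies in a congruent copy of $K^{-1/2}\Lambda$, then $\beta(Y)\ge c/(KL)$.

Every squared distance in $Y$ is a Loeschian number divided by $K$. Hence $q\ge K^{-2}$ at every point, and Lemma S3 settles all bounded $K$. Assume now that $K$ is large and that $\beta\le\varepsilon/(KL)$ for a small absolute $\varepsilon$. The constants below do not depend on $\varepsilon$. By (2),
$$cK^{1/8}\le L\le K^{1/4}.$$

*Step 1: choosing a realization.* Fix a real radial Schwartz function $\psi$ with $\int\psi=1$ and with $\hat\psi$ supported in $B(0,1/2)$. Put
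$$\phi=\mathbf 1_{B(0,L)}*\psi,\qquad Z=\sum_{y\in Y}\phi(y)-\rho\pi L^2,\qquad d(x)=1+\big||x|-L\big|.$$
Then $|\nabla\phi|\le Cd^{-6}$ everywhere, and $|\phi|\le Cd^{-10}$ outside $B(0,L)$. The Bessel estimate $|\hat{\mathbf 1}_{B(0,L)}(\xi)|^2\le CL|\xi|^{-3}$ and Lemma S3 give $\mathbb EZ^2\le CL\beta$. Also
$$\langle q\rangle\le C\beta,\qquad\int d^{-3}\le CL,\qquad\int_{|x|>2L}|\phi|\le CL^{-8}\le C/K.$$
By Markov's inequality, some realization satisfies all of
$$|Z|\le C\sqrt{\varepsilon/K},\qquad\sum_{|y|>2L}|\phi(y)|\le C/K,\tag{S7}$$
$$\sum_yq(y)d(y)^{-3}\le C\varepsilon/K,\qquad\sum_{|y|\le100L}q(y)\le C\varepsilon L/K.\tag{S8}$$

By (S7), $Y$ has a point in $B(0,2L)$. By (S8), all points in $B(0,100L)$ are regular. Take a chart $\Psi$ of radius $20L$ at a point of $Y\cap B(0,2L)$. Its image contains $B(0,8L)$ and lies in $B(0,42L)$.

*Step 2: the circle meets only equilateral triangles.* Let $T$ range over the triangles that meet the image of $\Psi$, and put $d(T)=\min_Td$. If $T$ has vertices $y_1,y_2,y_3$ in positive order, put
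$$\tau(T)=|y_1+\omega y_2+\omega^2y_3|.$$
This vanishes exactly when $T$ is equilateral. The shape of $T$ depends smoothly on its side lengths, so $\tau(T)^2\le C\sum_iq(y_i)$.

Since $\Lambda$ is a ring containing $\omega$, either $\tau(T)=0$ or $\tau(T)\ge K^{-1/2}$. Hence $\tau\le\sqrt K\,\tau^2$, and (S8) gives
$$\sum_T\tau(T)d(T)^{-3}\le C\varepsilon K^{-1/2},\qquad\sum_T\tau(T)\le C\varepsilon LK^{-1/2}.\tag{S9}$$

For small $\varepsilon$, the first bound forces $\tau(T)=0$ for every triangle that meets the circle $|x|=L$. These triangles are connected through common edges. So on their preimages $\Psi$ equals a single similarity $\Psi_0(x)=\alpha x+b$. Here $\big||\alpha|-1\big|\le\theta$, and $K|\alpha|^2$ is Loeschian.

*Step 3: comparison with the similarity.* On the preimage of $T$, write $\Psi(x)=\alpha_Tx+\alpha_T'\bar x+b_T$. Then $|\alpha'_T|=\tau(T)/\sqrt3$. For adjacent triangles, continuity along the common edge gives $|\alpha_T-\alpha_{T'}|=|\alpha'_T-\alpha'_{T'}|$. So $\nabla\Psi$ jumps by at most $C(\tau(T)+\tau(T'))$ across that edge.

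Let $x\in\Lambda\cap B(0,20L)$ and $y=\Psi(x)$. Join $x$ by a segment to the preimage of a point of the circle nearest to $y$. The segment has length at most $2d(y)$, and its image lies in $B(y,4d(y))$. Integrating along it gives
$$|\Psi(x)-\Psi_0(x)|\le C\,d(y)\sum_{T:\ \operatorname{dist}(y,T)\le4d(y)}\tau(T).$$
By (S9) this is at most $C\varepsilon L^2K^{-1/2}\le1/2$. Therefore $|\nabla\phi|\le Cd(y)^{-6}$ between $\Psi(x)$ and $\Psi_0(x)$.

The condition $\operatorname{dist}(y,T)\le4d(y)$ implies $d(y)\ge c\,(d(T)+\operatorname{dist}(y,T))$. The points $y$ are separated, so
$$\sum_{x}|\phi(\Psi x)-\phi(\Psi_0x)|\le C\sum_T\tau(T)\sum_y\big(d(T)+\operatorname{dist}(y,T)\big)^{-5}\le C\sum_T\frac{\tau(T)}{d(T)^3}\le\frac{C\varepsilon}{\sqrt K}.$$

*Step 4: the count is wrong.* By (S7), the points of $Y$ outside the chart contribute $O(1/K)$ to $Z$. By the decay of $\phi$, the lattice points with $|x|>20L$ contribute $O(1/K)$ to $\sum_{x\in\Lambda}\phi(\Psi_0x)$. The dual of $\alpha\Lambda$ has no nonzero vector in $B(0,1/2)$, so Poisson summation gives
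$$\sum_{x\in\Lambda}\phi(\Psi_0x)=\rho\pi L^2|\alpha|^{-2}.$$
Since $K|\alpha|^2$ is Loeschian, $\big||\alpha|^{-2}-1\big|\ge\Delta(K)/(2K)$. As $L^2\Delta(K)=\sqrt K$, we obtain
$$|Z|\ge(1-C\varepsilon)K^{-1/2}-C/K.$$
For small $\varepsilon$ and large $K$ this contradicts (S7). ∎

### S.5 The matching partition

**Lemma S4.** *For every $K\ge2$ there is a periodic partition of $\Lambda$ into sets $\Lambda_1,\dots,\Lambda_K$ of equal density with*
$$\bar\beta:=\frac1K\sum_k\beta(\Lambda_k)\le C\Delta(K)^{1/2}K^{-5/4}.$$

**Proof of Lemma S4.** If $K=|\alpha|^2$ with $\alpha\in\Lambda$, take the cosets of $\alpha\Lambda$. For other bounded $K$, take the cosets of any sublattice of index $K$. Now let $K$ be large and not Loeschian, and choose $\alpha\in\Lambda$ with $\big|K-|\alpha|^2\big|=\Delta(K)$. Subscripts $1,2$ on vectors denote Cartesian coordinates.

*Step 1: a sheared lattice.* Let
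$$\kappa_1=(K-|\alpha|^2)/\sqrt K=\pm L^{-2},\qquad\kappa_2\in(1/L,\,2/L).$$
The value of $\kappa_2$ is chosen in Step 4. Put
$$Mx=x-K^{-1/2}(\kappa\cdot x,\,0),\qquad\Theta x=K^{-1/2}M^{-1}(\alpha x),\qquad\Gamma=\Theta\Lambda.$$
Then $\det M=|\alpha|^2/K$ and $\det\Theta=1$, and $\Theta$ is within $C/(L\sqrt K)$ of a rotation. For $p\in\Gamma$,
$$\sqrt K\,p\equiv(\kappa\cdot p,\,0)\pmod\Lambda.\tag{S10}$$

*Step 2: the partition.* Let $\mathcal H=\mathbb R+\mathbb Z\omega$ be the union of the horizontal lattice lines. The lattice $\sqrt K\,\Gamma\subset\mathcal H$ meets the same lines as $\alpha\Lambda$. It therefore meets every $w$-th line, for some integer $1\le w\le C\sqrt K$. Comparing covolumes gives $\sqrt K\,\Gamma\cap\mathbb R=(K/w)\mathbb Z$. So the segments
$$j\omega+[0,K/w),\qquad0\le j<w,$$
form a fundamental domain for $\mathcal H/\sqrt K\,\Gamma$.

Concatenate these segments and cut them into $K$ tiles $\mathcal T_k$ of length one. Fewer than $w$ tiles are *broken*, meaning that they straddle two segments. Translate the first piece of each broken tile by $-K/w$. The tile then has the form
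$$\big(j\omega+[-r,0)\big)\cup\big((j+1)\omega+[0,1-r)\big).$$
Every tile now has diameter at most $2$ and is a fundamental domain for $\mathcal H/\Lambda$. The sets
$$\Lambda_k=\Lambda\cap(\sqrt K\,\Gamma+\mathcal T_k)$$
partition $\Lambda$.

For $r\in\mathbb R/\mathbb Z$, let $U_k(r)$ be the point of $\mathcal T_k$ congruent to $(-r,0)$ modulo $\Lambda$. The function $U_k$ has total variation at most $C$. Its second coordinate is constant if $\mathcal T_k$ is unbroken. By (S10),
$$Y_k:=K^{-1/2}\Lambda_k=\{p+K^{-1/2}U_k(\kappa\cdot p):p\in\Gamma\}.$$
So every $Y_k$ has density $\rho$.

*Step 3: the energy of a slice.* Suppose that $\kappa_2\sqrt{3/K}$ is rational with denominator $N'$. Then $\kappa\cdot\Gamma$ modulo one is the group $N^{-1}\mathbb Z/\mathbb Z$ for some $N\le C_KN'$. The partition is periodic, and the frequencies of $Y_k$ lie in $\Gamma^*+\mathbb Z\kappa\subset N^{-1}\Gamma^*$.

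Fix a smooth radial cutoff $0\le\chi\le1$ that equals $1$ near $0$ and is supported in $B(0,1/4)$. Define $f$ by $\hat f=(1-\chi)|\xi|^{-3}$. It is radial and continuous, is smooth away from $0$, and decays rapidly together with its derivatives. Poisson summation gives
$$W_0\,\beta(Y_k)=\rho D(f)+\rho^2\sum_{\eta\ne0}\chi(\eta)|c_{Y_k}(\eta)|^2|\eta|^{-3}.\tag{S11}$$

Consider the first term. For $a\in\Lambda\setminus\{0\}$, the points indexed by $p$ and $p+\Theta a$ differ by $\Theta a+v_a(p)$, where
$$v_a(p)=K^{-1/2}\big[U_k(\kappa\cdot p+\kappa\cdot\Theta a)-U_k(\kappa\cdot p)\big].$$
This has mean zero over a period and is $O(K^{-1/2})$. By the variation bound, its mean square is at most $C|\kappa\cdot\Theta a|/K\le C|a|/(KL)$. Taylor's formula gives
$$D(f)\le\sum_{a\ne0}\big(f(\Theta a)-f(a)\big)+\frac C{KL}.$$
Expand the sum in the matrix $\Theta^{\mathsf T}\Theta-I$. By sixfold symmetry, the linear term is a multiple of the trace. Since $\det\Theta=1$, that trace equals $-\det(\Theta^{\mathsf T}\Theta-I)$. The sum is thus $O(1/(KL^2))$, and $D(f)\le C/(KL)$.

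For the second term, let $\Lambda'=\sqrt K(\alpha\Lambda)^*$. This lattice does not depend on $\kappa_2$, and $\Gamma^*=M^{\mathsf T}\Lambda'$. Both $\Lambda'$ and $\Gamma^*$ have minimum length above one. So the frequencies that contribute to (S11) have the form
$$\eta(j,\xi)=j\kappa+M^{\mathsf T}\xi=\xi+(j-\xi_1/\sqrt K)\,\kappa,\qquad\xi\in\Lambda',\quad0<|j|\le N/2.$$
At most one $\xi$ contributes for each $j$. At such a frequency,
$$c_{Y_k}(\eta)=\frac1N\sum_{r=0}^{N-1}e^{-2\pi ijr/N}\exp\big(-2\pi iK^{-1/2}\eta\cdot U_k(r/N)\big).$$
Summation by parts bounds its modulus by $C|\eta_1|/(\sqrt K|j|)$ for an unbroken tile, and by $C|\eta|/(\sqrt K|j|)$ for a broken one. With $\eta=\eta(j,\xi)$, define
$$\Sigma_1=\sum_{j\ne0}\sum_{\xi\in\Lambda'}\frac{\chi(\eta)\,\eta_1^2}{j^2|\eta|^3},\qquad\Sigma_2=\sum_{j\ne0}\sum_{\xi\in\Lambda'}\frac{\chi(\eta)}{j^2|\eta|}.$$
Let $\Sigma_i^N$ denote the same sums restricted to $|j|\le N/2$. The proportion of broken tiles is at most $C/\sqrt K$, so
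$$\bar\beta\le\frac CK\Big(\frac1L+\Sigma_1^N+\frac{\Sigma_2^N}{\sqrt K}\Big).\tag{S12}$$

*Step 4: choosing the shear.* The terms with $\xi=0$ contribute at most $C\kappa_1^2/|\kappa|^3\le C/L$ to $\Sigma_1$, and at most $CL$ to $\Sigma_2$. Denote the remaining parts by $\Sigma_1'$ and $\Sigma_2'$, and let $\kappa_2$ be uniform on $(1/L,2/L)$.

If $\xi\ne0$ and $|\eta(j,\xi)|\le1/4$ for some $\kappa_2$, then
$$|j|\asymp|j-\xi_1/\sqrt K|\asymp L|\xi|.$$
The coordinate $\eta_1$ does not depend on $\kappa_2$, and $|\eta_1|\le1/4$ confines $\xi_1$ to an interval of length one. So only $|j|\ge cL$ occurs, and each such $j$ has $O(|j|/L)$ possible values of $\xi$. For each of them, $\eta_2$ has a probability density bounded by $CL/|j|$.

Uniformly in $\eta_1$, we have
$$\int_{\mathbb R}\frac{\eta_1^2}{|\eta|^3}\,d\eta_2\le2,\qquad\int_{-1}^1|\eta|^{-3/4}d\eta_2\le C.$$
Using the subadditivity of $x^{3/4}$ for the second sum, we obtain
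$$\mathbb E\,\Sigma_1'\le C\sum_{|j|\ge cL}j^{-2}\le\frac CL,\qquad\mathbb E\,(\Sigma_2')^{3/4}\le C\sum_{j\ne0}|j|^{-3/2}\le C.$$
By Markov's inequality there is a $\kappa_2$, with $\kappa_2\sqrt{3/K}$ irrational, for which $\Sigma_1\le C/L$ and $\Sigma_2\le CL$.

It remains to pass to rational values. Dirichlet's theorem gives values $\tilde\kappa_2$ as in Step 3 with $|\tilde\kappa_2-\kappa_2|\le C_K/N'^2$ and $N'\to\infty$. Let $\tilde\eta=\tilde\eta(j,\xi)$ be a contributing frequency for $\tilde\kappa_2$, with $0<|j|\le N/2$. Then
$$|\tilde\eta|\ge1/N,\qquad|\tilde\eta-\eta(j,\xi)|\le C_K|j|/N'^2\le C_K/N.$$
Hence $|\tilde\eta|\ge c_Kr_j$, where $r_j=\min_\xi|\eta(j,\xi)|$.

The $j$-th terms of both truncated sums are therefore at most $C_K/(j^2r_j)$. This bound is summable, because $\Sigma_2<\infty$. Dominated convergence gives $\limsup\Sigma_i^N(\tilde\kappa_2)\le\Sigma_i(\kappa_2)$. For a suitable $\tilde\kappa_2$, (S12) and $L^2\le\sqrt K$ yield
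$$\bar\beta\le\frac CK\Big(\frac1L+\frac L{\sqrt K}\Big)\le\frac C{KL}.\qquad∎$$

**Proof of Theorem 2.** We transfer the partition of Lemma S4 to $\mathcal P_n$. A *block* is a finite set $\mathcal B$ divided into $K$ parts $\mathcal B_k$ of equal size. Put
$$J(\mathcal B)=\frac1K\sum_k\|K\delta_{\mathcal B_k}-\delta_{\mathcal B}\|^2.$$
Given disjoint blocks, apply independent uniform cyclic shifts to their labels. The cross terms have mean zero. So, for some labelling, $J$ of the union is at most the sum of the values of $J$.

*Step 1: a model block.* Let $G\subset\Lambda$ be a period lattice of the partition, of index $j$. Representatives of $\Lambda/G$ form a block. Replace $G$ by $jG$, and replace the block by the union of its translates by representatives of $G/jG$. The sums of the points in any two parts now differ by an element of $j^2\Lambda\subset jG$. After moving one point of each part by a period, all parts have the same sum.

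Each measure $K\delta_{\mathcal B_k}-\delta_{\mathcal B}$ then has zero mass and zero first moment, so (S3) applies. Take the union of an $r\times r$ array of translates of this block by periods. This union, again denoted by $\mathcal B$, tiles $\Lambda$ by translations. As $r\to\infty$,
$$\frac{J(\mathcal B)}{|\mathcal B|}\to\frac\rho{4\pi^2K}\sum_k\sum_{\eta\ne0}\frac{|c_{\Lambda_k}(\eta)-c_\Lambda(\eta)|^2}{|\eta|^3}=\frac{W_0}{4\pi^2\rho}\big[K^{3/2}(1+\bar\beta)-1\big].\tag{S13}$$
The equality uses $c_\Lambda=K^{-1}\sum_kc_{\Lambda_k}$.

*Step 2: covering the design.* Fix $\mathcal B$, a large $R$, and $\varepsilon<1/2$. Call a square $z+[0,R]^2$ *good* if there is a congruent copy of $\Lambda$ each of whose points in the square is within $\varepsilon$ of $s\mathcal P_n$. By Lemmas S1 and S3, every local limit of $s\mathcal P_n$ is almost surely congruent to $\Lambda$. So all but an $o(1)$ fraction of the points $z\in s\mathcal X$ give good squares. By averaging, some square grid of side $R$ contains at least $(1-o(1))n/(\rho R^2)$ good squares.

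In each good square, tile its copy of $\Lambda$ by copies of $\mathcal B$. Keep the tiles inside the square at distance more than one from its boundary, and replace their points by the nearby points of $s\mathcal P_n$. This produces disjoint blocks, each with $J\le J(\mathcal B)+O_{\mathcal B}(\varepsilon)$.

The number of points left over is a multiple of $K$ and is at most $(O_{\mathcal B}(1/R)+o(1))n$. Group them into $K$-tuples by (a), and give the points of each tuple distinct labels. A tuple has $J$ at most $C_K$ times its diameter. So the tuples contribute at most $(O_{\mathcal B,\mathcal X}(R^{-1/2})+o(1))n$ in total.

Let $n\to\infty$, then $R\to\infty$ and $\varepsilon\to0$, and finally $r\to\infty$. For the partitions minimizing $J$, the upper limit of $J(s\mathcal P_n)/n$ is at most the right side of (S13). By (1) and scaling,
$$\frac1K\sum_kE(F,F_{\mathcal P_{n,k}})=E(F,F_{\mathcal P_n})+\frac{J(s\mathcal P_n)}{n^2s}\le(1+\bar\beta+o(1))\,e_{n/K}.$$
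Lemma S4 completes the proof. ∎

### S.6 The hybrid criterion

**Proof of Theorem 3.** Part (i) follows from (4) and Theorem 1.

For (ii), let $G=\sqrt K\Lambda$, with Voronoi cell $\mathcal V$. By (a), split $\rho\mathbf 1_{\mathcal V}$ into $K$ unit masses with diameters $d_k$ satisfying $\sum_kd_k\le CK$. Draw $x_k$ independently from these pieces, and put $X=\bigcup_k(x_k+G)$. For $\eta\in G^*\setminus\{0\}$, the coefficient $c_X(\eta)$ has mean zero, and
$$\mathbb E|c_X(\eta)|^2\le CK^{-2}\sum_k\min(1,d_k^2|\eta|^2).$$
The lattice $G^*$ has at most $CKr^2$ nonzero points in $B(0,r)$. Hence
$$\sum_{\eta\in G^*\setminus\{0\}}\min(1,d_k^2|\eta|^2)\,|\eta|^{-3}\le CKd_k.$$
It follows that $\beta(X)\le C$ for some choice of the $x_k$. Lemma S2 then gives sliced designs with $\lim\mathcal E_n\le C\lambda$, and minimizers do at least as well. The bound on their slices follows from (4), since $\liminf\ell(\mathcal P_n)\ge0$.

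For (iii), the Loeschian case follows from Theorem 2 and Proposition 1. Otherwise, suppose that $\mathcal E_n\to0$ along a subsequence. Every loss in (4) has nonnegative lower limit, so all of them tend to zero along that subsequence. This contradicts Theorem 1. ∎
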